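# A short proof of the consistency of the bias-corrected support vector machine in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakayama, Yata and Aoshima (2020) proved that a bias-corrected support vector machine (BC-SVM) with a general kernel is consistent in high-dimension, low-sample-size settings, however imbalanced the two samples are. In this paper, we give a short proof of their theorem under the same assumptions. We read the Karush–Kuhn–Tucker conditions at two observations in each class, those with the largest and the smallest Lagrange multiplier. This gives two scalar relations, whose sum and difference determine the scale and the bias of the SVM. The argument does not solve a limiting dual problem, count support vectors or distinguish asymptotic regimes. It is deterministic, and its constants are free of the dimension and the sample sizes. We also derive the results for the linear and Gaussian kernels.

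**Keywords** Gaussian kernel · HDLSS · Imbalanced data · Karush–Kuhn–Tucker conditions

## 1 Introduction

Data with many more variables than observations are known as high-dimension, low-sample-size (HDLSS) data. This paper concerns their classification into two $d$-variate populations, $\Pi_1$ and $\Pi_2$. Write $\boldsymbol\mu_i$ and $\boldsymbol\Sigma_i$ for the mean vector and covariance matrix of $\Pi_i$. The training data consist of $n_i\ge2$ observations from each $\Pi_i$, and $N=n_1+n_2$. A further observation, $\boldsymbol x_0$, comes from one of the two populations and is to be classified. All observations are independent.

Hall et al. (2005) described HDLSS samples as nearly regular simplices and used this picture to find when the linear support vector machine (SVM) succeeds. Chan and Hall (2009) introduced a scale adjustment for it. Nakayama et al. (2017) evaluated the bias of the linear SVM and removed it by subtracting an estimate. Nakayama et al. (2020) extended this bias-corrected SVM (BC-SVM) to general kernels. Their main result, Theorem 2, says that the BC-SVM is consistent whenever the kernel values concentrate, with no condition on the size of the bias.

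The original proof is the only one of the full statement that we know. It expands the dual objective, locates the maximizer approximately, estimates the number of support vectors in each class and then expands the intercept. It treats three regimes, according to which classes contribute appreciably to the bias. For the linear kernel and fixed $N$, Nakayama (2026a) analyzed a spiked model through continuity of the solution map. Nakayama (2026b) analyzed a model with outliers through strong concavity of the dual, and then recovered the intercept by averaging the Karush–Kuhn–Tucker (KKT) equalities. These two arguments also begin by establishing convergence of the dual solution. Another route is to show that all observations are support vectors, so that the SVM has a closed form; see Hsu et al. (2021). However, the assumptions of the theorem do not imply that property.

Our proof does not need convergence of the dual solution. Within a class, the margin of an observation is nearly a nondecreasing affine function of its own multiplier, and $\boldsymbol x_0$ behaves as an observation with multiplier zero. The margin equals one at the largest multiplier and is at least one at the smallest. Hence, the function is nearly one at the average multiplier, and this is enough to evaluate it at zero.

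Two ingredients have precedents. Frei et al. (2023) evaluated the KKT conditions at extreme multipliers in order to bound every multiplier from above and below. Their SVM has no intercept, and they require the diagonal of the Gram matrix to exceed $N$ times its off-diagonal entries. Separating an observation's own term from its margin is the idea of the leave-one-out bound of Jaakkola and Haussler (1999). Our contribution is the comparison with the class average, which accommodates the intercept and needs no diagonal dominance.

In Sect. 2, we state a deterministic lemma and the resulting theorems for the SVM and the BC-SVM. In Sect. 3, we apply them to the linear and Gaussian kernels. Proofs are collected in Sect. 4, where the main theorem needs only Sects. 4.1 and 4.3. The classifiers, the assumptions and the consistency statements are those of Nakayama et al. (2020). We keep their labels for the assumptions, but use none of their results.

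## 2 SVM with a general kernel in HDLSS settings

All limits are taken under the following condition:

**(D)** $d\to\infty$, while $N$ either stays fixed or tends to infinity.

Throughout, $u=v\pm c$ means $|u-v|\le c$.

### 2.1 Setup

Number the training data $\boldsymbol x_1,\dots,\boldsymbol x_N$, and let $I_i\subset\{1,\dots,N\}$ index those from $\Pi_i$. For $j=0,\dots,N$, put $t_j=(-1)^i$ when $\boldsymbol x_j\in\Pi_i$. Given a kernel $k$, write $k_{jl}=k(\boldsymbol x_j,\boldsymbol x_l)$. The hard-margin SVM is built from a maximizer $\hat{\boldsymbol\alpha}$ of

$$
L(\boldsymbol\alpha)=\sum_{j=1}^N\alpha_j-\frac12\sum_{j,l=1}^N\alpha_j\alpha_lt_jt_lk_{jl}
\quad\text{subject to}\quad \alpha_1,\dots,\alpha_N\ge0,\quad \sum_{j=1}^N\alpha_jt_j=0. \tag{1}
$$

Its discriminant function is

$$
\hat y(\boldsymbol x)=\sum_{l=1}^N\hat\alpha_lt_lk(\boldsymbol x,\boldsymbol x_l)+\hat b, \tag{2}
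$$

where $\hat b$ is the average of $t_j-\sum_l\hat\alpha_lt_lk_{jl}$ over the indices with $\hat\alpha_j>0$. By the equality constraint, the multipliers have the same total in the two classes. Denote it by $\hat\alpha_\star=\sum_{j\in I_1}\hat\alpha_j=\sum_{j\in I_2}\hat\alpha_j$.

We use optimality only through the standard KKT conditions (see Vapnik 2000):

$$
t_j\hat y(\boldsymbol x_j)\ge1\quad\text{for } j=1,\dots,N,\quad\text{with equality when }\hat\alpha_j>0. \tag{3}
$$

Indeed, the constraints are linear, so there is a Lagrange multiplier $b$ such that $1-t_j\sum_l\hat\alpha_lt_lk_{jl}\le bt_j$ for all $j$, with equality when $\hat\alpha_j>0$. These inequalities cannot hold at $\hat{\boldsymbol\alpha}=\boldsymbol 0$, so that $\hat\alpha_\star>0$. The equalities then give $\hat b=b$, and (3) follows.

The SVM assigns $\boldsymbol x_0$ to $\Pi_1$ when $\hat y(\boldsymbol x_0)<0$, and to $\Pi_2$ when $\hat y(\boldsymbol x_0)\ge0$. For any classifier, $e(i)$ is the probability of an error when $\boldsymbol x_0\in\Pi_i$; an undefined classifier counts as an error. Consistency means that

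$$
e(1)\to0\quad\text{and}\quad e(2)\to0. \tag{4}
$$

### 2.2 Asymptotic properties of the SVM

Let $\kappa_1,\dots,\kappa_5$ be numbers, possibly depending on $d$, such that

$$
\Delta=\kappa_1+\kappa_3-2\kappa_5>0\quad\text{and}\quad\eta_i=\kappa_{2i}-\kappa_{2i-1}\ge0\quad(i=1,2).
$$

They specify the nominal kernel values

$$
k^0_{jl}=\begin{cases}
\kappa_{2i-1}+\eta_i&\text{if } j=l\in I_i,\\
\kappa_{2i-1}&\text{if } j\ne l\text{ and }\boldsymbol x_j,\boldsymbol x_l\in\Pi_i,\\
\kappa_5&\text{if } t_j\ne t_l.
\end{cases}
$$

The two assumptions of the theorem are as follows:

**(A-i)** $\max_{1\le j,l\le N}|k_{jl}-k^0_{jl}|=o_P(\Delta)$;

**(A-i')** $\max_{1\le l\le N}|k_{0l}-k^0_{0l}|=o_P(\Delta)$, whichever population $\boldsymbol x_0$ comes from.

Together, they say that $\varepsilon=o_P(\Delta)$, where

$$
\varepsilon=\max_{0\le j\le N,\ 1\le l\le N}|k_{jl}-k^0_{jl}|.
$$

Let $\Delta_*=\Delta+\eta_1/n_1+\eta_2/n_2$ and $\delta=\eta_1/n_1-\eta_2/n_2$. Note that $|\delta|\le\Delta_*-\Delta$. The following result holds for every data set.

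**Lemma 1** *Every maximizer of (1) satisfies*

$$
\frac{2}{\hat\alpha_\star}=\Delta_*\pm4\varepsilon
\quad\text{and}\quad
\frac{2}{\hat\alpha_\star}\hat y(\boldsymbol x_0)=(-1)^i\Delta+\delta\pm8\varepsilon\quad\text{when }\boldsymbol x_0\in\Pi_i. \tag{5}
$$

*A maximizer exists if $4\varepsilon<\Delta$.*

Thus, the decision is governed by the signal $(-1)^i\Delta$ and the bias $\delta$. This gives Theorem 1 and Corollary 1 of Nakayama et al. (2020).

**Theorem 1** *Assume (A-i), (A-i') and (D). When $\boldsymbol x_0\in\Pi_i$,*

$$
\hat y(\boldsymbol x_0)=\frac{\Delta}{\Delta_*}\Big\{(-1)^i+\frac\delta\Delta+o_P(1)\Big\}. \tag{6}
$$

*For the SVM, the pair $(e(1),e(2))$ tends to $(0,0)$ if $\limsup|\delta|/\Delta<1$, to $(1,0)$ if $\liminf\delta/\Delta>1$, and to $(0,1)$ if $\limsup\delta/\Delta<-1$.*

### 2.3 Consistency of the bias-corrected SVM

Let $\bar k_{ii'}=(n_in_{i'})^{-1}\sum_{j\in I_i}\sum_{l\in I_{i'}}k_{jl}$. After collecting the diagonal terms, the estimators of Nakayama et al. (2020) read

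$$
\hat\eta_i=\sum_{j\in I_i}\frac{k_{jj}}{n_i}-\sum_{j,l\in I_i,\ j\ne l}\frac{k_{jl}}{n_i(n_i-1)},\qquad
\hat\delta=\frac{\hat\eta_1}{n_1}-\frac{\hat\eta_2}{n_2},\qquad
\hat\Delta_*=\bar k_{11}+\bar k_{22}-2\bar k_{12}. \tag{7}
$$

The BC-SVM replaces $\hat y(\boldsymbol x_0)$ in the decision rule by

$$
\hat y_{BC}(\boldsymbol x_0)=\hat y(\boldsymbol x_0)-\hat\delta/\hat\Delta_*.
$$

We obtain their main theorem together with a finite-sample bound.

**Theorem 2** *If $6\varepsilon<\Delta$, the BC-SVM is well defined and*

$$
\frac{2}{\hat\alpha_\star}\hat y_{BC}(\boldsymbol x_0)=(-1)^i\Delta\pm18\varepsilon\quad\text{when }\boldsymbol x_0\in\Pi_i. \tag{8}
$$

*Hence, $e(i)\le P(\varepsilon\ge\Delta/18)$ for all $d$, $n_1$ and $n_2$, the probability being taken with $\boldsymbol x_0\in\Pi_i$. In particular, (A-i), (A-i') and (D) imply that the BC-SVM satisfies (4).*

Nothing is assumed about $n_1/n_2$, $\delta/\Delta$ or $\eta_i/(n_i\Delta)$. These ratios may vanish, diverge or oscillate.

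**Remark 1** Nakayama et al. (2020) write (A-i) and (A-i') as $o_P(\Delta)$ statements holding for all indices. The maxima above express the uniformity that their Lemma 1 uses and that their Lemmas 3 and 4 verify by union bounds. For fixed $N$, it is automatic. For $N\to\infty$, the theorem would be false if the entries were only required to converge one at a time. See Sect. 4.6.

## 3 Asymptotic properties for particular kernels

To apply Sect. 2 to a given kernel, it suffices to bound $\varepsilon$. We use the following model, which covers Gaussian populations:

**(A-ii)** An observation from $\Pi_i$ has the form $\boldsymbol\mu_i+\boldsymbol\Gamma_i\boldsymbol z$, where $\boldsymbol\Gamma_i\boldsymbol\Gamma_i^{\mathrm T}=\boldsymbol\Sigma_i$, $E(\boldsymbol z)=\boldsymbol 0$ and $\mathrm{Var}(\boldsymbol z)=\boldsymbol I$. There is a constant $M\ge3$ such that $E(z_r^4)\le M$ for all $r$. Moreover, $E(z_r^2z_s^2)=1$ and $E(z_rz_sz_tz_u)=0$ whenever $r\notin\{s,t,u\}$.

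Let $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2$, $\boldsymbol u_j=\boldsymbol x_j-E(\boldsymbol x_j)$, $T=n_1\mathrm{tr}(\boldsymbol\Sigma_1^2)+n_2\mathrm{tr}(\boldsymbol\Sigma_2^2)$ and

$$
R=\max_{0\le j,l\le N}|\boldsymbol u_j^{\mathrm T}\boldsymbol u_l-E(\boldsymbol u_j^{\mathrm T}\boldsymbol u_l)|+\max_{0\le j\le N}|\boldsymbol\mu^{\mathrm T}\boldsymbol u_j|.
$$

The next lemma is the fourth-moment calculation of Nakayama et al. (2020), arranged to serve both kernels.

**Lemma 2** *Under (A-ii), it holds that $R^2=O_P(T+\|\boldsymbol\mu\|^2T^{1/2})$.*

### 3.1 Linear kernel

For $k(\boldsymbol x,\boldsymbol x')=\boldsymbol x^{\mathrm T}\boldsymbol x'$, take $k^0_{jl}=E(k_{jl})$. Then, $\Delta=\|\boldsymbol\mu\|^2$ and $\eta_i=\mathrm{tr}(\boldsymbol\Sigma_i)$. For $\boldsymbol\mu\ne\boldsymbol 0$, the condition of Nakayama et al. (2020) can be written as

**(C-ii)** $T=o(\|\boldsymbol\mu\|^4)$.

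**Corollary 1** *Assume (A-ii), (C-ii) and (D). For the linear kernel, the conclusions of Theorem 1 hold, and the BC-SVM satisfies (4).*

### 3.2 Gaussian kernel

For $k(\boldsymbol x,\boldsymbol x')=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/\gamma)$ with $\gamma>0$, take $k^0_{jl}=\exp\{-E(\|\boldsymbol x_j-\boldsymbol x_l\|^2)/\gamma\}$. That is,

$$
\kappa_{2i-1}=e^{-2\mathrm{tr}(\boldsymbol\Sigma_i)/\gamma},\qquad\kappa_{2i}=1,\qquad
\kappa_5=(\kappa_1\kappa_3)^{1/2}e^{-\|\boldsymbol\mu\|^2/\gamma}.
$$

Suppose that $\boldsymbol\mu\ne\boldsymbol 0$ or $\mathrm{tr}(\boldsymbol\Sigma_1)\ne\mathrm{tr}(\boldsymbol\Sigma_2)$, so that $\Delta>0$. With $\psi=\max\{\kappa_1,\kappa_3\}$, their condition can be written as

**(C-iii)** $T+\|\boldsymbol\mu\|^2T^{1/2}=o\big(\gamma^2\min\{\Delta^2/\psi^2,\,1\}\big)$.

**Corollary 2** *Assume (A-ii), (C-iii) and (D). For the Gaussian kernel, the conclusions of Theorem 1 hold, and the BC-SVM satisfies (4).*

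## 4 Appendix: proofs

### 4.1 Proof of Lemma 1

Put $\beta_j=\hat\alpha_j/\hat\alpha_\star$ for $j\ge1$, and $\beta_0=0$. The $\beta_j$s are nonnegative and sum to one over each $I_i$. Let

$$
m_i=\kappa_{2i-1}-\kappa_5+(-1)^i\hat b/\hat\alpha_\star,\quad\text{so that}\quad m_1+m_2=\Delta.
$$

From (2), for every $j\in\{0,\dots,N\}$ with $\boldsymbol x_j\in\Pi_i$,

$$
\frac{t_j\hat y(\boldsymbol x_j)}{\hat\alpha_\star}
=\sum_{l\in I_i}\beta_lk_{jl}-\sum_{l\in I_{3-i}}\beta_lk_{jl}+\frac{(-1)^i\hat b}{\hat\alpha_\star}
=m_i+\eta_i\beta_j\pm2\varepsilon. \tag{9}
$$

Let $p$ and $q$ index a largest and a smallest multiplier in $I_i$. Then, $\beta_p\ge1/n_i\ge\beta_q$, and in particular $\hat\alpha_p>0$. Since $\eta_i\ge0$, (3) and (9) give

$$
m_i+\frac{\eta_i}{n_i}-2\varepsilon
\ \le\ \frac{t_p\hat y(\boldsymbol x_p)}{\hat\alpha_\star}
\ =\ \frac1{\hat\alpha_\star}
\ \le\ \frac{t_q\hat y(\boldsymbol x_q)}{\hat\alpha_\star}
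\ \le\ m_i+\frac{\eta_i}{n_i}+2\varepsilon.
$$

Thus, $1/\hat\alpha_\star=m_i+\eta_i/n_i\pm2\varepsilon$ for $i=1,2$. The sum and the difference of these two relations are

$$
2/\hat\alpha_\star=\Delta_*\pm4\varepsilon\quad\text{and}\quad m_2-m_1=\delta\pm4\varepsilon.
$$

When $\boldsymbol x_0\in\Pi_i$, (9) with $j=0$ now gives

$$
\frac{2\hat y(\boldsymbol x_0)}{\hat\alpha_\star}
=2(-1)^im_i\pm4\varepsilon
=(-1)^i(m_1+m_2)+(m_2-m_1)\pm4\varepsilon
=(-1)^i\Delta+\delta\pm8\varepsilon.
$$

This proves (5).

As for existence, a feasible $\boldsymbol\alpha$ with class totals $a$ satisfies $L(\boldsymbol\alpha)\le2a-(\Delta-4\varepsilon)a^2/2$, because $\eta_i\ge0$. If $4\varepsilon<\Delta$, this bound tends to $-\infty$ as $a\to\infty$, so that $L$ attains its maximum on the closed feasible set. □

### 4.2 Proof of Theorem 1

With probability tending to one, $4\varepsilon<\Delta$. Put $c=\{(-1)^i\Delta+\delta\}/\Delta_*$. Since $|c|\le1$, (5) gives

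$$
|\hat y(\boldsymbol x_0)-c|\le\frac{12\varepsilon}{\Delta_*-4\varepsilon}=o_P(\Delta/\Delta_*),
$$

which is (6). In the three cases of the theorem, $(-1)^i+\delta/\Delta$ is eventually bounded away from zero, with sign $(-1)^i$, $+1$ and $-1$, respectively. The limits of the error rates follow. □

### 4.3 Proof of Theorem 2

If $k_{jl}$ is replaced by $k^0_{jl}$ in (7), the estimators become exactly $\eta_i$, $\delta$ and $\Delta_*$. Each average changes by at most $\varepsilon$ under this replacement. Since $n_i\ge2$, we have

$$
\hat\eta_i=\eta_i\pm2\varepsilon,\qquad\hat\delta=\delta\pm2\varepsilon,\qquad\hat\Delta_*=\Delta_*\pm4\varepsilon.
$$

Let $6\varepsilon<\Delta$. Then, $|\hat\delta|\le\Delta_*-\Delta+2\varepsilon<\Delta_*-4\varepsilon\le\hat\Delta_*$. By Lemma 1, a maximizer exists and $2/\hat\alpha_\star=\hat\Delta_*\pm8\varepsilon$. Hence,

$$
\frac2{\hat\alpha_\star}\cdot\frac{\hat\delta}{\hat\Delta_*}=\hat\delta\pm8\varepsilon=\delta\pm10\varepsilon.
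$$

Subtracting this from the second relation in (5) gives (8). Therefore, $\boldsymbol x_0$ is classified correctly whenever $18\varepsilon<\Delta$. Under (A-i), (A-i') and (D), this event has probability tending to one. □

### 4.4 Proof of Lemma 2

Let $\boldsymbol x_j\in\Pi_i$ and $\tau_j=\mathrm{tr}(\boldsymbol\Sigma_i^2)$. For a positive semidefinite matrix $\boldsymbol A$, put $\boldsymbol B=\boldsymbol\Gamma_i^{\mathrm T}\boldsymbol A\boldsymbol\Gamma_i$. From (A-ii),

$$
\mathrm{Var}(\boldsymbol u_j^{\mathrm T}\boldsymbol A\boldsymbol u_j)=\sum_rB_{rr}^2\{E(z_r^4)-1\}+2\sum_{r\ne s}B_{rs}^2\le(M-1)\mathrm{tr}(\boldsymbol B^2).
$$

Taking $\boldsymbol A=\boldsymbol I$ gives $\mathrm{Var}(\|\boldsymbol u_j\|^2)\le M\tau_j$. Since $\mathrm{tr}(\boldsymbol B^2)\le\{\mathrm{tr}(\boldsymbol B)\}^2$, we also have

$$
E\{(\boldsymbol u_j^{\mathrm T}\boldsymbol A\boldsymbol u_j)^2\}\le M\{\mathrm{tr}(\boldsymbol A\boldsymbol\Sigma_i)\}^2. \tag{10}
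$$

With $\boldsymbol A=\boldsymbol\mu\boldsymbol\mu^{\mathrm T}$, this yields $E\{(\boldsymbol\mu^{\mathrm T}\boldsymbol u_j)^4\}\le M\|\boldsymbol\mu\|^4\tau_j$. For $l\ne j$ with $\boldsymbol x_l\in\Pi_{i'}$, we apply (10) first conditionally on $\boldsymbol u_l$ and then to $\boldsymbol u_l$, obtaining

$$
E\{(\boldsymbol u_j^{\mathrm T}\boldsymbol u_l)^4\}\le ME\{(\boldsymbol u_l^{\mathrm T}\boldsymbol\Sigma_i\boldsymbol u_l)^2\}\le M^2\{\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_{i'})\}^2\le M^2\tau_j\tau_l.
$$

Note that $\sum_{j=0}^N\tau_j\le2T$. Bounding each maximum by the corresponding sum, we have

$$
\begin{gathered}
E\max_j\{\|\boldsymbol u_j\|^2-E(\|\boldsymbol u_j\|^2)\}^2\le2MT,\qquad
E\max_{j\ne l}(\boldsymbol u_j^{\mathrm T}\boldsymbol u_l)^4\le4M^2T^2,\\
E\max_j(\boldsymbol\mu^{\mathrm T}\boldsymbol u_j)^4\le2M\|\boldsymbol\mu\|^4T.
\end{gathered}
$$

Markov's inequality completes the proof. □

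### 4.5 Proofs of Corollaries 1 and 2

By Theorems 1 and 2, it suffices to show that $\varepsilon=o_P(\Delta)$.

For the linear kernel, a common translation of $\boldsymbol x_0,\dots,\boldsymbol x_N$ leaves $L$ unchanged on the feasible set. It also leaves $\hat y(\boldsymbol x_0)$, $\hat\delta$ and $\hat\Delta_*$ unchanged. Thus, we may take $\boldsymbol\mu_2=\boldsymbol 0$. Then, $\varepsilon\le2R$, which is $o_P(\Delta)$ by Lemma 2 and (C-ii).

For the Gaussian kernel, $k_{jj}=k^0_{jj}=1$. For $j\ne l$, expanding the square gives

$$
\|\boldsymbol x_j-\boldsymbol x_l\|^2=E(\|\boldsymbol x_j-\boldsymbol x_l\|^2)\pm4R.
$$

Since $k^0_{jl}\le\psi$ for $j\ne l$, it follows that $\varepsilon\le\psi(e^{4R/\gamma}-1)$. By Lemma 2 and (C-iii), $R/\gamma=o_P(1)$ and $\psi R/\gamma=o_P(\Delta)$. Hence, $\varepsilon=o_P(\Delta)$. □

### 4.6 Proof of the claim in Remark 1

Take the linear kernel, $n_1=n_2=n\to\infty$, and orthonormal vectors $\boldsymbol v_1$ and $\boldsymbol v_2$. Let $\Pi_2$ be the point mass at $\boldsymbol v_1$. Let $\Pi_1$ be the law of $-\boldsymbol v_1+n\xi\boldsymbol v_2$, where $\xi$ takes each of the values $1$ and $-1$ with probability $n^{-1/2}/2$ and is zero otherwise. With $\kappa_1=\dots=\kappa_4=1$ and $\kappa_5=-1$, each single $k_{jl}$ equals $k^0_{jl}$ with probability at least $1-2n^{-1/2}$.

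With probability tending to one, both $\boldsymbol v_1$ and $-\boldsymbol v_1$ occur in the training data, and then $\hat y(\boldsymbol x)=\boldsymbol v_1^{\mathrm T}\boldsymbol x$. Put $S=\sum_{j\in I_1}\xi_j$ and $Q=\sum_{j\in I_1}\xi_j^2$, so that

$$
\hat\Delta_*=4+S^2\quad\text{and}\quad\hat\delta=(nQ-S^2)/(n-1).
$$

By Chebyshev's inequality, $Q/n^{1/2}\to1$ in probability. By the Lindeberg theorem, $S/n^{1/4}$ is asymptotically standard normal. Thus, $\hat\Delta_*/\hat\delta$ converges in distribution to $\chi_1^2$, and the BC-SVM has $e(2)\to P(\chi_1^2<1)>0$. □
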